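# Straightening simple functions on the plane

Claude

*Autonomous unpublished manuscript*

Ioffe and Lewis characterized the regular points of continuous piecewise affine functions of two variables (in the sense of the weak slope), and of continuous definable functions of two variables (in the Morse sense), by the topology of the strict level sets in small discs. We give a short proof of both characterizations. Two explicit changes of variable turn the function into a coordinate, and the required deformation is then a translation. The proof uses neither a flow nor a triangulation theorem.

**Keywords:** weak slope; Morse regular point; piecewise linear function; o-minimal structure

**AMS Subject Classifications:** 49J52; 58E05; 03C64

## 1. Regular points and changes of variable

All the functions we study are real-valued on $\mathbf R^2$ and continuous near the point of interest. We write $B_\delta(x)$ for the closed disc with centre $x$ and radius $\delta$, and $B_\delta$ for $B_\delta(0)$. The following notions go back to Degiovanni–Marzocchi [3], Katriel [8] and Ioffe–Schwartzman [7].

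**Definition 1.1** The point $x$ is *Morse regular from below* for $f$ if there are numbers $\delta,\sigma>0$ and a continuous map $\phi:B_\delta(x)\times[0,\delta]\to\mathbf R^2$, called a *deformation*, such that
$$\phi(u,0)=u\quad\text{and}\quad f(\phi(u,t))\le f(u)-\sigma t\qquad\text{for all } u,t.$$
It is *deformationally regular from below* if we can also arrange that $\|\phi(u,t)-u\|\le\kappa t$ for some constant $\kappa$.

We drop the words 'from below'. Deformational regularity means that the weak slope is nonzero. The condition $\phi(u,0)=u$ is not displayed in the definition in [6], but it is used in the proofs there.

Ioffe and Lewis [6, Theorems 3.1, 4.1 and 4.2] recognize regular points by means of strict level sets. For a piecewise linear function, they integrate a discontinuous vector field defined by five cases, and most of their effort goes into proving that the flow is continuous. For a definable function, they apply the triangulation theorem for definable functions [2, Theorem 4.5] and then flatten part of a simplicial complex in $\mathbf R^3$. We replace each of these two steps by a formula. Beyond elementary topology, we use only Brouwer's fixed point theorem for the disc and, in the definable case, the monotonicity theorem and cell decomposition in the plane.

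Several of the ideas are borrowed. Lemma 2.1 condenses the necessity argument of [6]. The possibility of straightening a piecewise linear function, as in Theorem 3.1, is familiar in piecewise linear Morse theory: see the discussion of 'strongly regular' points by Grunert–Kühnel–Rote [5, Section 4]. Inserting that fact into [6] would remove the flow but leave the triangulation theorem. Our main contribution is the direct construction in Theorem 3.2, which removes that theorem too. Its first step, cutting a planar germ into curved sectors, is a standard device: see, for example, the Lipschitz contact classification of Birbrair–Fernandes–Gabrielov–Grandjean [1]. No result of [1], [5] or [6] is assumed below.

By a *chart* we mean a homeomorphism $G$ between two neighbourhoods of the origin with $G(0)=0$. We need the following simple observation (compare [6, Proposition 1.2]).

**Proposition 1.2** (change of variable) *Suppose $f=g\circ G$ near the origin, where $G$ is a chart. Then the origin is Morse regular for $f$ if and only if it is Morse regular for $g$.*

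*Proof* Let $\psi$ be a deformation for $g$. Since $\psi(0,0)=0$, the map $\phi(u,t)=G^{-1}(\psi(G(u),t))$ is defined and continuous for all small $u$ and small $t\ge0$. It satisfies $\phi(u,0)=u$ and
$$f(\phi(u,t))=g(\psi(G(u),t))\le f(u)-\sigma t.$$
The converse follows by symmetry. ■

## 2. Level sets of homogeneous functions

In this section $g:\mathbf R^2\to\mathbf R$ is continuous and positively homogeneous, and we consider the open cones
$$N=\{u:g(u)<0\},\qquad P=\{u:g(u)>0\}.$$
We call $g$ *two-sided* if its zero set consists of two distinct rays from the origin, and $N$ and $P$ are the two open sectors bounded by these rays.

**Lemma 2.1** (necessity) *If the origin is Morse regular for $g$, then $g$ is two-sided.*

*Proof* Let $\phi$, $\delta$, $\sigma$ be as in Definition 1.1. Then
$$\phi(u,t)\in N\quad\text{whenever } u\in B_\delta,\ \ g(u)\le0,\ \ 0<t\le\delta.\tag{1}$$
Letting $t\downarrow0$ and using homogeneity, we obtain $\{u:g(u)\le0\}=\operatorname{cl}N$. In particular, $N$ is nonempty.

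Given $u,v\in N\cap B_\delta$, follow the path $\phi(u,\cdot)$, then the image under $\phi(\cdot,\delta)$ of the broken line $[u,0]\cup[0,v]$, and then the path $\phi(v,\cdot)$ backwards. By (1), this joins $u$ to $v$ in $N$. Hence the cone $N$ is path-connected.

By uniform continuity, we can fix $t\in(0,\delta]$ so small that $u\mapsto u-\phi(u,t)$ maps $B_\delta$ into itself. Brouwer's theorem says that a continuous self-map of a closed disc has a fixed point. At such a point $u$ we have $\phi(u,t)=0$, so $g(u)\ge\sigma t$. Hence $P$ is nonempty.

Thus $N$ is an open sector, and the complement of its closure is the nonempty set $P$. This says that $g$ is two-sided. ■

Call a compact neighbourhood $Q$ of the origin a *star* if it is the closure of its interior and $\lambda Q\subset Q$ for all $\lambda\in[0,1]$.

**Lemma 2.2** (level sets in a star) *For any star $Q$, the following are equivalent:*

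(a) *$g$ is two-sided;*

(b) *$N\cap Q$ and $P\cap Q$ are nonempty and path-connected, and their closures cover $Q$;*

(c) *$N\cap Q$ and $P\cap Q$ are nonempty and path-connected, and their closures cover a neighbourhood of the origin.*

*Proof* Assume (a). Both intersections are nonempty. To join two points of $N\cap Q$, join them in $N$, shrink this path into $Q$ by scaling, and reconnect its ends radially. The same works for $P\cap Q$. Removing two rays from the interior of $Q$ leaves a dense subset of $Q$, so (b) holds. Clearly (b) implies (c).

Under (c), homogeneity shows that $N$ and $P$ meet the unit circle in disjoint nonempty open arcs whose closures cover the circle. Such arcs have the same two endpoints, which gives (a). ■

## 3. Straightening functions on the plane

A *fan* is a sequence of nonzero vectors $x_0,x_1,\dots,x_k=x_0$ that goes once anticlockwise around the origin, in angular steps strictly between $0$ and $\pi$. Its *cones* are the sets $\mathbf R_+x_{j-1}+\mathbf R_+x_j$. Scalar or vector values prescribed at the $x_j$ extend uniquely to a map on $\mathbf R^2$ that is linear on each cone, and this map is Lipschitz.

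A function is *piecewise linear* if it is linear on each of finitely many polyhedral cones covering the plane. After subdivision, we can take these to be the cones of a fan, and the fan can include any finite set of prescribed directions.

**Theorem 3.1** (piecewise linear functions) *A two-sided piecewise linear function $g$ is the second coordinate of a bi-Lipschitz chart $H:\mathbf R^2\to\mathbf R^2$. Consequently, the following are equivalent for a piecewise linear function: it is two-sided; the origin is deformationally regular; the origin is Morse regular.*

*Proof* Choose a fan $x_0,\dots,x_k$ that includes the directions of both zero rays and on whose cones $g$ is linear. After renumbering and rescaling the $x_j$, the values $g(x_j)$ are as in the following table, for some index $m$. The last row defines new vectors $v_j$.
$$\begin{array}{c|cccc}
 & j=0,k & 0<j<m & j=m & m<j<k\\ \hline
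g(x_j) & 0 & 1 & 0 & -1\\
v_j & (1,0) & (-j,1) & (-1,0) & (j,-1)
\end{array}$$
Since $g$ takes both signs, neither range of indices is empty, so the $v_j$ also form a fan.

Let $H$ be the map that is linear on each cone of the first fan and sends $x_j$ to $v_j$. Exchanging the two fans gives its inverse, so $H$ is bi-Lipschitz. Its second coordinate agrees with $g$ at every $x_j$, and hence everywhere. Therefore the map
$$\phi(u,t)=H^{-1}\big(H(u)-(0,t)\big)$$
satisfies $g(\phi(u,t))=g(u)-t$ and $\|\phi(u,t)-u\|\le\kappa t$, where $\kappa$ is a Lipschitz constant for $H^{-1}$.

Thus two-sidedness implies deformational regularity. This implies Morse regularity, which implies two-sidedness by Lemma 2.1. ■

We turn to functions *definable* in an o-minimal structure on the real field, such as semi-algebraic functions. We use two basic facts [4, Chapter 3, (1.2) and (2.11)].

* *Monotonicity.* For a definable real function on an open interval, finitely many points divide the interval into open subintervals on each of which the function is continuous and either constant or strictly monotone.
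* *Cell decomposition in the plane.* Given finitely many definable subsets of $\mathbf R^2$, we can partition $\mathbf R$ into finitely many points and open intervals with the following property. On each interval $I$ there are continuous definable functions $\xi_1<\dots<\xi_l$ such that each of their graphs, and each of the open bands into which the graphs cut $I\times\mathbf R$, is contained in or disjoint from each given set.

The next proof cuts every small circle into arcs on which the function is monotone, and maps those arcs to the sides of a polygon.

**Theorem 3.2** (from circles to nested polygons) *Let $f:\mathbf R^2\to\mathbf R$ be definable and continuous near the origin, with $f(0)=0$. Then there are a number $\epsilon>0$, a piecewise linear function $g$, and a chart $G$ with domain $B_\epsilon$, such that $f=g\circ G$ on $B_\epsilon$ and $G(B_\delta)$ is a star for every $\delta\in(0,\epsilon]$.*

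*Proof* *Step 1: cutting the circles.* Let $p:[0,1]\to\mathbf R^2$ be a continuous semi-algebraic parametrization of the unit circle, one-to-one except that $p(0)=p(1)$. (For instance, go around a square centred at the origin and normalize.) Put $F(r,\tau)=f(rp(\tau))$.

Consider the three sets of points $(r,\tau)\in(0,\infty)\times(0,1)$ such that $F(r,\cdot)$ is, respectively, strictly increasing, strictly decreasing, or constant near $\tau$. These sets are definable. Apply cell decomposition to them and to the lines $\tau=0,\frac13,\frac23,1$. For some $\epsilon>0$, with $f$ continuous on $B_\epsilon$, the graphs lying in $(0,\epsilon]\times[0,1]$ are those of continuous definable functions
$$0=\tau_0(r)<\tau_1(r)<\dots<\tau_k(r)=1,\qquad k\ge3.$$
By monotonicity applied to $F(r,\cdot)$, the band between $\tau_{j-1}$ and $\tau_j$ meets one of our three sets, so it is contained in that set. Hence, on the closed interval $[\tau_{j-1}(r),\tau_j(r)]$, the continuous function $F(r,\cdot)$ is either strictly monotone for every $r\in(0,\epsilon]$ or constant for every such $r$.

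The functions $a_j(r)=F(r,\tau_j(r))$ are continuous and definable, tend to zero as $r\downarrow0$, and satisfy $a_k=a_0$. By monotonicity, after reducing $\epsilon$, each is identically zero or strictly monotone on $(0,\epsilon]$. Put $\rho_j(r)=r$ in the first case and $\rho_j(r)=|a_j(r)|$ in the second. Then every $\rho_j$ is positive, continuous and strictly increasing, with limit zero at zero, and
$$a_j=c_j\rho_j\quad\text{for a constant } c_j\in\{-1,0,1\}.$$

*Step 2: the map.* On the $j$th band together with its two bounding graphs, define
$$s=\frac{F(r,\tau)-a_{j-1}(r)}{a_j(r)-a_{j-1}(r)}\qquad\text{or}\qquad s=\frac{\tau-\tau_{j-1}(r)}{\tau_j(r)-\tau_{j-1}(r)},$$
according as $F(r,\cdot)$ is strictly monotone or constant there. In both cases $s$ is continuous in $(r,\tau)$, increases strictly from $0$ to $1$ as $\tau$ crosses the band, and satisfies
$$F(r,\tau)=(1-s)\,a_{j-1}(r)+s\,a_j(r).\tag{2}$$
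Take the fan $w_j=(\cos\frac{2\pi j}{k},\sin\frac{2\pi j}{k})$, and let $g$ be linear on its cones with $g(w_j)=c_j$. Set $G(0)=0$ and
$$G(rp(\tau))=(1-s)\,\rho_{j-1}(r)\,w_{j-1}+s\,\rho_j(r)\,w_j\qquad\text{for }\tau_{j-1}(r)\le\tau\le\tau_j(r).\tag{3}$$
Applying $g$ to (3) gives (2), so $g\circ G=f$. Adjacent formulas in (3) agree on their common boundary, as do those for $\tau=0$ and $\tau=1$. Thus $G$ is well defined and continuous away from the origin. It is also continuous at the origin, because $\|G(u)\|\le\max_j\rho_j(\|u\|)$.

*Step 3: nesting.* Let $Q_r$ be the union of the $k$ triangles with vertices $0$, $\rho_{j-1}(r)w_{j-1}$ and $\rho_j(r)w_j$. This polygon is a star. By (3), $G$ maps the circle of radius $r$ bijectively onto its boundary.

For a nonzero vector $w=\alpha w_{j-1}+\beta w_j$ with $\alpha,\beta\ge0$, the ray $\mathbf R_+w$ meets that boundary only at $\lambda(r)w$, where
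$$\lambda(r)=\left(\frac{\alpha}{\rho_{j-1}(r)}+\frac{\beta}{\rho_j(r)}\right)^{-1}.$$
This function is continuous and strictly increasing, and tends to zero as $r\downarrow0$. So for $0<\delta\le\epsilon$, the boundaries of the polygons $Q_r$ with $0<r\le\delta$ partition $Q_\delta\setminus\{0\}$. Hence $G$ is a continuous bijection from $B_\delta$ onto $Q_\delta$, and by compactness it is a homeomorphism. ■

## 4. Main theorems

For a function $f$ and a point $\bar x$, write
$$L_\delta^-=\{x\in B_\delta(\bar x):f(x)<f(\bar x)\},\qquad L_\delta^+=\{x\in B_\delta(\bar x):f(x)>f(\bar x)\}.$$
We call $f$ *piecewise affine* if it is affine on each member of a finite partition of the plane into points, segments and open polygons (possibly unbounded). In both proofs below we normalize so that $\bar x=0$ and $f(0)=0$.

**Theorem 4.1** (Ioffe–Lewis, piecewise affine case) *For a continuous piecewise affine function $f:\mathbf R^2\to\mathbf R$ and a point $\bar x$, the following are equivalent:*

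(a) *$\bar x$ is deformationally regular;*

(b) *$\bar x$ is Morse regular;*

(c) *for all small $\delta>0$, the sets $L_\delta^-$ and $L_\delta^+$ are nonempty and path-connected, and their closures cover $B_\delta(\bar x)$.*

*Proof* A small disc about the origin meets only those pieces whose closures contain the origin, and within that disc they coincide with cones. By continuity, the corresponding affine functions vanish at the origin. So $f$ agrees near the origin with a piecewise linear function $g$. Each condition is equivalent to two-sidedness of $g$: for (a) and (b) use Theorem 3.1, and for (c) use Lemma 2.2 with $Q=B_\delta$. ■

**Theorem 4.2** (Ioffe–Lewis, definable case) *Let $f:\mathbf R^2\to\mathbf R$ be definable and continuous near $\bar x$. There is an $\epsilon>0$ for which the following are equivalent:*

(a) *$\bar x$ is Morse regular;*

(b) *for every $\delta\in(0,\epsilon]$, the sets $L_\delta^-$ and $L_\delta^+$ are nonempty and path-connected, and their closures cover $B_\delta(\bar x)$;*

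(c) *for some $\delta\in(0,\epsilon]$, these sets are nonempty and path-connected, and their closures cover a neighbourhood of $\bar x$.*

*When these conditions hold, the function $u\mapsto f(\bar x+u)-f(\bar x)$ is, near the origin, the second coordinate of a chart.*

*Proof* Take $\epsilon$, $g$ and $G$ from Theorem 3.2. By Proposition 1.2 and Theorem 3.1, condition (a) holds exactly when $g$ is two-sided.

For $0<\delta\le\epsilon$, the chart $G$ maps $B_\delta$ homeomorphically onto a star $Q$. It carries $L_\delta^-$ and $L_\delta^+$ onto the sets $N\cap Q$ and $P\cap Q$ associated with $g$. By Lemma 2.2, each of (b) and (c) therefore also holds exactly when $g$ is two-sided. In that case $f$ is the second coordinate of $H\circ G$, with $H$ as in Theorem 3.1. ■

The statements in [6] do not say explicitly that the level sets are nonempty, or that the radius $\delta$ in the definable case is small. Both conventions are necessary, so making them explicit loses nothing.

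**Example 4.3** (the two conventions) The semi-algebraic function $f(u)=\|u\|(1-\|u\|)$ has a local minimum at the origin, which is therefore not Morse regular. For $\delta<1$, the set $L_\delta^+$ is path-connected and dense in $B_\delta$, while $L_\delta^-$ is empty. For $\delta=2$, both sets are nonempty and path-connected, and their closures cover $B_2$.

## References

[1] L. Birbrair, A. Fernandes, A. Gabrielov, and V. Grandjean, *Lipschitz contact equivalence of function germs in $\mathbb R^2$*, arXiv:1406.2559, 2014.

[2] M. Coste, *An Introduction to O-minimal Geometry*, Institut de Recherche Mathématique de Rennes, 1999.

[3] M. Degiovanni and M. Marzocchi, *A critical point theory for nonsmooth functionals*, Ann. Mat. Pura Appl. 167 (1994), pp. 73–100.

[4] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.

[5] R. Grunert, W. Kühnel, and G. Rote, *PL Morse theory in low dimensions*, arXiv:1912.05054, 2019.

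[6] A.D. Ioffe and A.S. Lewis, *Critical points of simple functions*, Optimization 57 (2008), pp. 3–16.

[7] A.D. Ioffe and E. Schwartzman, *Metric critical point theory 1: Morse regularity and homotopic stability of a minimum*, J. Math. Pures Appl. 75 (1996), pp. 125–153.

[8] G. Katriel, *Mountain pass theorems and global homeomorphism theorems*, Ann. Inst. H. Poincaré Anal. Non Linéaire 11 (1994), pp. 189–209.
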